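# Round-Optimal Approximate Agreement with One Spike per Epoch and a Constant Fraction of Byzantine Tiles

Claude

*Autonomous unpublished manuscript*

## Abstract

The tiles of a neuromorphic system can align their replicas of a scalar by exchanging one noisy, sender-labeled spike per epoch. The existing protocol for this interface has a precision bound set by the timing noise, and its replicas can drift. We ask which costs are forced by the interface itself. Suppose that at most $f$ of $n\ge 3f+1$ tiles are Byzantine and that the timing error is less than half the encoding window. We give a deterministic protocol whose outputs lie in the interval of the correct inputs and differ by at most $2^{-b}$ after
$$O\big(\min\{f,\ b/\log(bn/f)\}+b/n+\sqrt b\,\big)$$
epochs. Each correct tile broadcasts one bit per epoch. For $f=\Theta(n)$ and a fixed positive noise level, this is optimal, and the complexity is $\Theta(\min\{n,b/\log b\}+b/n)$. If also $b\le n^2$, exact messages of unlimited length would save only a constant factor. The protocol uses memory, a common epoch counter, and unrestricted local computation.

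## 1. Introduction

Ferdowsi, DehghanChenary, Tierney, and Aral [1] consider tiles that replicate a control parameter and communicate only through spike times. Their interface, SIF, delivers at most one labeled spike per sender and epoch. A value in $[0,1]$ is encoded in a window of length $L$ and observed with timing error at most $\omega$. Their protocol, SpikeTrim, applies a trimmed mean to the decoded values. With $\rho=\min\{1/2,\omega/L\}$, its asymptotic range is at most $2\rho(n-2f)/(n-3f)$, and all correct replicas may move by $\rho$ in every epoch. They leave open what other one-spike protocols can achieve.

It is easy to remove the precision floor by spending time. If $\omega<L/2$, an early or late spike carries one reliable bit, so any digital protocol can be serialized. The substantial question is how much time must be spent.

Two obstacles suggest that $b$ bits of agreement should take $\Omega(b)$ epochs when $f=\Theta(n)$. First, a tile cannot transmit its own value in fewer epochs. Second, the digital protocols that finish in $O(b/\log b)$ rounds detect faults by having every node repeat what every other node said [3, 4]. Serializing one such round takes $\Omega(n)$ epochs. Sampling can shorten these echoes, but a sample does not preserve the margin of one node in $n=3f+1$.

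We overcome both obstacles.

**Example 1.1 (Precision linear in the number of tiles).** Let $n=3f+1$ and $b=n$. The tight noiseless factor of SpikeTrim is $f/(f+1)$, so it needs $\Theta(n^2)$ epochs even with perfect timing. Bisection needs $\Theta(n)$ epochs. The protocol below needs $O(n/\log n)$ epochs for every $\omega<L/2$. No deterministic protocol is asymptotically faster, whatever its message length.

The paper makes three contributions. All concern deterministic protocols with $n\ge3f+1$ and $\omega<L/2$.

1. **The epoch complexity of one-spike agreement.** The protocol SpikeZoom is within a constant factor and an additive $O(b/n+\sqrt b)$ of the best protocol with unlimited messages (Theorem 6.2). It is optimal among one-spike protocols when $f=\Theta(n)$ and $\omega/L>0$ is fixed (Corollary 6.3). The upper bound also holds in an ordinary synchronous network with one broadcast bit per node and round.

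2. **Exact validity without transmitting the inputs.** Agreement on $b$-bit values reduces to five approximate agreements on single bits and $O(\sqrt b+b/n)$ further epochs (Theorem 4.5). The reduction uses a code spread over the population of tiles.

3. **Sampling at the exact fault threshold.** Small relay groups give fast convergence unless the adversary disables many of them. In that case every correct tile obtains at most eleven candidate fault sets, one of which is nearly right (Lemma 6.1). The tiles then converge quickly without having to agree on which candidate it is.

*Paper organization.* Section 2 reviews earlier work. Section 3 gives the model and the lower bounds. Section 4 reduces real inputs to binary inputs. Section 5 constructs SpikeZoom, and Section 6 proves its convergence and recovery. Section 7 states costs and limitations.

## 2. Related work

### 2.1 Byzantine approximate agreement

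Dolev et al. [2] introduced the problem and solved it by trimming. Fekete [3] proved the round lower bound used here and matched it for $n>4f$ with exponentially long messages. Ben-Or, Dolev, and Hoch [4] matched it up to a constant factor for $n>3f$, using $n$ parallel gradecasts [5] and $O(n^3)$ messages per round. The earlier short-message protocols that they survey require $n/f\to\infty$. Fuchs et al. [6] extend round optimality to trees. They name the communication cost for short inputs as the remaining gap for real values in the synchronous model.

Mizrahi Erbes and Wattenhofer [7] use short messages, even asynchronously, but take $\Theta(b)$ rounds. For two wait-free processes, constant-size messages are known to preserve the full-information convergence rate [8]. We know of no earlier protocol that tolerates $\Theta(n)$ Byzantine faults in $o(b)$ rounds with constant-size messages when $b\le n$.

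### 2.2 Codes, committees, and fault masking

Coding is a standard tool for agreement on long values. Protocols such as COOL [9] send different symbols to different receivers, which a spike cannot do. Ghinea, Liu-Zhang, and Wattenhofer [10] obtain interval validity by searching for a common prefix, using hashing and exact agreement. Section 4 also works with prefixes, but exact agreement is too slow for our purposes.

Committees go back to Bracha [11]. Recent deterministic constructions without signatures assume a constant gap below the threshold $n/3$ [12, 13]. Our relay combines fault masking [4, 14] with the use of two thresholds [15]. Our list-size bounds are Johnson-type counting arguments, as in list recovery [16] and approximate list decoding of direct products [17]. The new elements are the compression rule, the update that tolerates several conflicting fault hypotheses, and the conversion of relay failures into those hypotheses.

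### 2.3 Spike-time communication

We use the interface of [1] unchanged. The idea that a population can represent a scalar far more precisely than any one member is familiar from grid-cell codes [18]. Here the members need not hold the same scalar, and some of them lie.

## 3. The spike-time interface and agreement task

### 3.1 Nodes, faults, and timing

There are $n$ nodes with known labels $1,\dots,n$. An unknown fixed set $\mathcal B$ of at most $f$ nodes is Byzantine, where $f\ge1$ and $n\ge3f+1$. All nodes share an epoch counter. Logarithms have base two.

In an epoch, a correct node stays silent or chooses $x\in[0,1]$ as a function of its input and history. Each receiver observes $Lx+z$, where the adversary chooses $|z|\le\omega$ separately for each receiver. A Byzantine label presents silence or one arbitrary observation to each receiver. This is the service of SIF after FirstSpike admission [1].

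We assume $\omega<L/2$. Our protocols use only $x\in\{0,1\}$, and receivers recover this bit by comparing the observation with $L/2$. Thus all nodes can simultaneously broadcast messages of a fixed length $k$ in $k$ epochs. Byzantine nodes may still tell different receivers different things. Malformed messages are replaced by a default, and every node receives its own message.

### 3.2 The agreement task

**Definition 3.1 (Agreement to $b$ bits).** Let $b\ge2$ be an integer. Each correct node has an input in $[0,1]$. A protocol achieves agreement to $b$ bits if, in every execution, the correct outputs lie in the interval spanned by the correct inputs and differ by at most $2^{-b}$.

When node $i$ has one value from every sender, its *trimmed endpoints* $\mathrm{lo}_i$ and $\mathrm{hi}_i$ are the $(f+1)$-st smallest and $(f+1)$-st largest of these values. The next lemma is classical [2].

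**Lemma 3.2 (Trimmed endpoints).**

(a) All trimmed endpoints lie in the interval spanned by the correct values. There is a correct value $x^*$ with $\mathrm{lo}_i\le x^*\le\mathrm{hi}_j$ for all correct $i,j$.

(b) From integers in $[0,A]$, with $A\ge2$, the correct nodes can obtain in $O(\log^2A)$ epochs integers that lie in the interval of their inputs and differ by at most one.

*Proof.* Any $f+1$ received values include a correct one, which gives the first claim. Let $x^*$ be the $(f+1)$-st smallest correct value. At least $f+1$ correct values are at most $x^*$, and at least $n-2f\ge f+1$ are at least $x^*$. This proves (a).

For (b), repeat the update $\lfloor(\mathrm{lo}_i+\mathrm{hi}_i)/2\rfloor$. If the correct values span $[u,v]$, the unrounded updates lie in $[(u+x^*)/2,(v+x^*)/2]$. A range $R$ therefore becomes at most $\lceil R/2\rceil$. ∎

Define
$$D=\min\Big\{f,\ \frac{b}{\log(bn/f)}\Big\}.$$

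**Theorem 3.3 (Necessary number of epochs).** Suppose that a deterministic protocol achieves agreement to $b$ bits in $r$ epochs.

(a) Even with exact point-to-point messages of unlimited length, $r\ge D/2$.

(b) With one spike per epoch and $\omega>0$, we have $r\ge (b-1)/(n\log(q+1))$, where $q=\lceil L/(2\omega)\rceil$.

*Proof.* Fekete [3, Theorem 15] proves the following statement (see also [6, Section 3]). For positive integers $f_1,\dots,f_r$ with sum at most $f$, every valid $r$-round protocol has an execution with inputs in $[0,1]$ and output range at least $f_1\cdots f_r/(n+f)^r$.

Clearly $r\ge1$, and (a) is immediate if $r>f$ or $r>b$. Otherwise take every $f_k=\lfloor f/r\rfloor$. Then $2^{-b}\ge(f/(4rn))^r$, so $b\le r\log(4bn/f)\le2r\log(bn/f)$.

For (b), let all nodes be correct. The adversary moves each spike to the nearest of $\omega,3\omega,\dots,(2q-1)\omega$. Counting silence, there are at most $(q+1)^{nr}$ transcripts. Consider the executions in which all nodes have the same input, a multiple of $2^{1-b}$. Suppose that two such inputs $u\ne v$ give the same transcript. Give $u$ to one node and $v$ to the others. By induction over epochs the transcript is unchanged, so the outputs include $u$ and $v$. This violates agreement. Hence $(q+1)^{nr}\ge2^{b-1}$. ∎

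## 4. One-spike population decoding

Assume that $b=K^2$ for an integer $K$, and put
$$\Delta=\sqrt b+b/n.$$
Identify the integers $0,\dots,2^b-1$ with strings of $K$ *blocks* of $K$ bits, most significant first. We first move every correct value to one that has a short description.

### 4.1 Dictionaries

**Lemma 4.1 (Codes).** For positive integers $\ell,\kappa$, blocks can be encoded as words of length $\ell$, with symbols of $\kappa\lceil1+K/\ell\rceil$ bits, so that distinct words agree in fewer than $\ell/\kappa$ coordinates.

*Proof.* Let $A$ be the alphabet size. At most $2^\ell A^{\ell-\ell/\kappa}\le2^{-K}A^\ell$ words agree with a given word in at least $\ell/\kappa$ coordinates. Choose $2^K$ words greedily. ∎

A *dictionary of size $s$* gives each correct node $k$, for each of the $K$ block positions, a list $S_k$ of at most $s$ blocks. All dictionary sizes below are absolute constants.

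A *refresh* does the following at each position, using the code with $\ell=n$ and $\kappa=24s$. Node $k$ broadcasts the set of $k$-th code symbols of the blocks in $S_k$. At receiver $i$, sender $k$ *supports* a block if the set received from $k$ contains the block's $k$-th symbol. Let $P_i$ be the set of blocks with at least $n-f$ supporters, and $Q_i$ the set with at least $n-2f$. The lists $Q_i$ form the new dictionary.

**Lemma 4.2 (Refresh).** A refresh takes $O(\Delta)$ epochs. At each position and for all correct $i,j$:

(a) A block in every correct list $S_k$ belongs to $P_i$.

(b) A block in at least $n-2f$ correct lists belongs to $Q_i$.

(c) $P_i\subseteq Q_j$ and $|Q_i|<4s$.

*Proof.* Each node sends $K\cdot O(1+K/n)$ bits. Parts (a) and (b) hold because a correct sender supports every block in its list. A block of $P_i$ has at least $n-2f$ correct supporters, and they also support it at $j$.

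Suppose that $Q_i$ contains $4s$ blocks. Their total support exceeds $4sn/3$. The number of them supported by sender $k$ is at most $s$ plus the number of pairs whose words agree at coordinate $k$. The total is therefore at most
$$sn+\binom{4s}{2}\frac{n}{24s}<\frac{4sn}{3},$$
a contradiction. ∎

A string with one marked position is *short* if each unmarked block belongs to the list of every correct node at that position.

**Lemma 4.3 (Exchange).** Suppose that each correct node holds $O(1)$ short strings. With one refresh and $O(\sqrt b)$ further epochs, every correct node learns the strings and marks of every correct node. Short strings remain short. Every string that a correct node attributes to a Byzantine sender is also short in the new dictionary.

*Proof.* Refresh the dictionary. By Lemma 4.2(a), the unmarked blocks of a short string belong to every $P_i$, so the string remains short.

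Take a second code with $\ell=K$ and $\kappa=8s$. Its symbols have constant length. A coordinate *isolates* a block $v\in Q_k$ if no other block of $Q_k$ has the same symbol there. Since $|Q_k|<4s$, at least half the coordinates isolate $v$.

For each string, sender $k$ transmits the mark and the marked block in full. It then chooses a coordinate that isolates at least half of the blocks still to be sent, each in the list for its position. Such a coordinate exists by averaging. It sends the coordinate, one flag for each remaining block, and the symbols of the isolated blocks. It repeats this until no block remains. The total length is $O(K+\log^2K)=O(K)$.

Receiver $i$ decodes each symbol to a matching block of $P_i$. For a correct sender, the true block is in $P_i$, and it is the only match because $P_i\subseteq Q_k$. A string with an unmatched symbol is discarded. If one value per sender is required, the receiver substitutes its own string. Every decoded unmarked block lies in $P_i$ and hence in every correct $Q_j$. ∎

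### 4.2 Compression inside the correct interval

**Lemma 4.4 (Compression).** Suppose that the correct nodes hold arbitrary $b$-bit integers $x_k$. In $O(\Delta)$ epochs they can build a dictionary of constant size and replace each $x_k$ by a short string in the interval spanned by the correct values.

*Proof.* Refresh the dictionary in which each node lists only its own blocks. Add $0^K$ and $1^K$ to every resulting list, and refresh again. By Lemma 4.2(b) and then (a), each new $P_k$ contains $0^K$, $1^K$, and every block held at that position by at least $n-2f$ correct nodes.

Let $\mu_k$ be the first position where the block of $x_k$ is not in $P_k$, or $K$ if there is none. Let $I_k$ be the interval of strings that share their first $\mu_k$ blocks with $x_k$. Both endpoints of $I_k$, marked at $\mu_k$, are short by Lemma 4.2(c). The nodes exchange these intervals by Lemma 4.3. Node $k$ moves to the upper endpoint of $I_k$ if at least $f+1$ received intervals lie entirely above $I_k$. Otherwise it moves to the lower endpoint.

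If $\mu_k=K$, the value does not change. An upward move is safe because some correct value lies above $I_k$. It remains to consider a downward move with $\mu_k<K$.

Any two of the intervals are nested or disjoint. Let $I_j$ be the largest correct interval containing $I_k$. Then $\mu_j<K$, so fewer than $n-2f$ correct nodes share the block of $x_j$ at position $\mu_j$. Thus fewer than $n-2f$ correct values lie in $I_j$. Every correct interval that meets $I_k$ is contained in $I_j$. Hence at least $f+1$ correct intervals are disjoint from $I_k$. At most $f$ of them lie above it, so one lies below it. The downward move is therefore safe. ∎

### 4.3 From long inputs to single bits

A *call* is a procedure in which each correct node inputs a bit and outputs a number in $[0,1]$. If all correct bits are equal, every correct output must equal that bit. The *spread* of a call is the range of its correct outputs.

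**Theorem 4.5 (Transfer to binary inputs).** There is a procedure, called a *step*, that uses five calls and $O(\Delta)$ other epochs. It maps the correct $b$-bit integers to integers in the interval that they span. If their range is $R$ and all five calls have spread at most $\theta$, the new range is at most $\lceil2\theta R\rceil$.

*Proof.* Let $I$ be the interval spanned by the correct values. Apply Lemma 4.4.

*Nested windows.* Exchange the compressed values and take trimmed endpoints $a_i\le x^*\le c_i$. These are short by Lemma 4.3, so they can be exchanged in turn. Exchange the $a_i$, and let $a_i^1\le a_i'$ be the trimmed endpoints. Exchange the $a_i'$, and let $a_i^2\le a_i^3$ be the trimmed endpoints. Lemma 3.2(a) gives $a_i^1\le a_j^2\le a_k^3\le x^*$ for all correct $i,j,k$. Apply the mirror construction to the $c_i$. The windows $W_i^e=[a_i^e,c_i^e]$ then satisfy
$$I\supseteq W_i^1\supseteq W_j^2\supseteq W_k^3\ni x^*.$$

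Let $h(W)$ be the length of the longest common binary prefix of the strings in $W$. Let $H$ be the integer interval spanned by the correct numbers $h(W_j^2)$. For every $h\in H$ and correct $i$,
$$h(W_i^1)\le h\le h(W_i^3).$$
By the second inequality, node $i$ knows the length-$h$ prefix $\sigma$ of $x^*$. Define
$$\xi_0=\sigma00\cdots0,\qquad \xi_1=\sigma10\cdots0,\qquad \xi_2=\sigma11\cdots1,$$
where all three equal $x^*$ if $h=b$.

The window $W_i^1$ contains one of these points. This is clear for $h=b$. If $h(W_i^1)=h<b$, the window contains $\xi_1$. If $h(W_i^1)<h$, it contains $x^*$ and a string without prefix $\sigma$, so it contains $\xi_0$ or $\xi_2$.

*Choosing a depth.* Apply Lemma 3.2(b) to the numbers $3h(W_i^2)$, obtaining $z_i$. This takes $O(\log^2b)=O(\Delta)$ epochs. Let $h_i\in H$ be the integer nearest to $z_i/3$. Put $h_i'=h_i-1$ if $z_i<3h_i$, and $h_i'=h_i+1$ otherwise.

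If the correct $h_i$ are not all equal, the correct $z_i$ take the values $3h+1$ and $3h+2$ for some $h$. Every correct node then has $\{h_i,h_i'\}=\{h,h+1\}\subseteq H$. Call a parity *used* if some correct $h_i$ has that parity. In either case, for a used parity, the member of $\{h_i,h_i'\}$ with that parity is the same at all correct nodes and lies in $H$.

*Interpolation.* For each parity $e\in\{0,1\}$, node $i$ takes that member as its depth and chooses an index $\nu$ with $\xi_\nu\in W_i^1$. Two calls on the bits $[\nu\ge1]$ and $[\nu\ge2]$ return $\alpha_i$ and $\beta_i$. Set
$$y_i^e=\xi_0+\alpha_i(\xi_1-\xi_0)+\beta_i(\xi_2-\xi_1).$$
If the prefix or index is unavailable, the node inputs zeros and sets $y_i^e=0$. This can happen only for an unused parity.

Fix a used parity. Calls with unanimous inputs return those inputs, so $y_i^e$ lies between the smallest and largest points chosen by correct nodes. Hence $y_i^e\in I$. The coefficients of the non-unanimous calls sum to the distance between those two points. Therefore $|y_i^e-y_j^e|\le\theta R$.

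The fifth call has input $h_i\bmod2$ and returns $\lambda_i$. The new value is
$$\big\lfloor(1-\lambda_i)y_i^0+\lambda_iy_i^1\big\rfloor .$$
An unused parity has weight zero, so this value lies in $I$ whatever the spreads are. Before rounding, two correct values differ by at most $\theta R+\theta R$. ∎

## 5. The SpikeZoom protocol

It remains to build calls whose spread falls by a factor $b^{\Omega(1)}$ in each constant number of epochs. By Theorem 4.5, a call with large spread wastes its step but cannot damage validity or undo progress.

### 5.1 Readers and phases

Fix $\Lambda=11$ and $M=60\Lambda$. A *signal* is a set of at most $\Lambda$ residues modulo $M$, so it has constant length. It *covers* an integer $v$ if it contains the residue of $v-1$, $v$, or $v+1$.

A *profile* is obtained from a collection of at most $k$ signals by letting $p(v)$ be the number that cover $v$, divided by $k$. Every profile is $M$-periodic and sums to at most $3\Lambda$ over a period. Define
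$$\psi_p(v)=\operatorname{clip}(20p(v)-1,0,1),\qquad \varphi_p(g)=g+\sum_{k\ge1}\ \min_{1\le u\le k}\psi_p(g+u).$$
Every period contains a point with $p(v)\le1/20$, where $\psi_p$ vanishes. The terms with $k\ge M$ are therefore zero, and $g\le\varphi_p(g)\le g+M$.

A *reader* consists of an integer $g$ and a rule for forming a profile from received messages. A node has at most $\Lambda$ readers. Let $Z\ge2$ and $w\ge1$ be integers.

> **Algorithm 1. One call at node $i$.**
>
> 1. Apply Lemma 3.2(b) to $2M+2$ times the input bit. Set the integer of every reader to the result $g_i^0$.
> 2. Perform $w$ *phases*. In each phase, the node's signal is the set of residues of its readers' integers. Signals are communicated in $O(1)$ epochs, directly or through the relays of Section 5.3. Each reader forms its profile $p$ and sets $g\leftarrow\lfloor Z\varphi_p(g)\rfloor$.
> 3. In the single-reader version, let $y_i$ be the final integer. In the version with selection, obtain $y_i$ as in Section 5.2.
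> 4. Output $\operatorname{clip}(y_i/Z^w-2M-1,0,1)$.

For the analysis, suppose that one reader at each correct node is *chosen*. The node need not know which. A phase is *good* if both of the following hold.

- Every chosen profile is at least $1/10$ at each integer covered by all correct signals.
- Any two chosen profiles differ everywhere by at most $1/(20MZ)$.

**Lemma 5.1 (Zooming).**

(a) Suppose that each correct $y_i$ equals $g_i^0Z^w$, or equals $g$ or $g+1$ for a final integer $g$ at some correct node. Then Algorithm 1 is a call.

(b) If every phase is good, the chosen final integers differ by at most one. In the single-reader version the spread is then at most $Z^{-w}$.

*Proof.* Each phase maps $g$ into $[Zg,Z(g+M)]$. Hence every final integer at node $j$ lies in $[g_j^0Z^w,(g_j^0+2M)Z^w]$. If all correct bits are zero, then $y_i/Z^w\le2M+1$. If all are one, then $y_i/Z^w\ge2M+2$. This proves (a).

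For (b), assume inductively that the chosen integers lie in $\{g,g+1\}$. All correct signals cover $g+1$, so every chosen profile has $\psi_p(g+1)=1$. The definition of $\varphi_p$ then gives
$$\varphi_p(g)=\varphi_p(g+1).$$
For two chosen profiles, each of the fewer than $M$ nonzero terms in $\varphi_p(g+1)$ differs by at most $1/(MZ)$. The values $Z\varphi_p$ thus differ by at most one, and so do their floors. ∎

The other readers of a correct node may add residues to its signal. This is harmless because every receiver gets the same additional residues. No message has to identify the reader that produced it.

### 5.2 Selecting among readers

Assume that $(4M+3)Z^w<2^b$. A reader with final integer $g$ offers the *candidates* $g$ and $g+1$, which are $b$-bit strings. Selection is a gradecast on sets of candidates.

1. Refresh a new dictionary in which each node lists the blocks of its candidates. Node $i$ keeps the candidates whose blocks all lie in the corresponding sets $P_i$. They are short, with mark $K$.
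2. Exchange the kept candidates, allowing $2\Lambda$ per sender. Let $U_i$ contain the strings received from at least $n-f$ senders. Then $|U_i|<3\Lambda$.
3. Exchange the sets $U_i$. A string is *certain* at a node if it comes from at least $n-f$ senders, and *admissible* if it comes from at least $f+1$.
4. Let $y_i$ be the least admissible string, or $g_i^0Z^w$ if there is none. Permanently delete every reader that has no certain candidate.

**Lemma 5.2 (Selection).** Selection takes $O(\Delta)$ epochs, and Algorithm 1 with selection is always a call. Suppose that every phase is good as long as no chosen reader has been deleted. Then no chosen reader is ever deleted, and fewer than $3\Lambda$ calls in any sequence have spread greater than $Z^{-w}$.

*Proof.* The cost follows from Lemmas 4.2 and 4.3. An admissible string belongs to some correct $U_k$, so it is a candidate at $n-2f$ or more correct nodes. Lemma 5.1(a) therefore applies. Also, a string that is certain at one correct node is admissible at all correct nodes.

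By Lemma 5.1(b), the chosen readers have a common candidate. Every correct node keeps it by Lemma 4.2(a), and it becomes certain everywhere. The chosen readers survive, and every correct node has an admissible string.

If the spread exceeds $Z^{-w}$, then $y_i+2\le y_j$ for some correct $i,j$. No string up to $y_i+1$ is admissible at $j$, so none is certain at any correct node. Every correct reader that offered $y_i$ is deleted. There are at least $n-2f>n/3$ such readers, and at most $\Lambda n$ readers existed initially. ∎

### 5.3 Relay groups

For the rest of this section, let $b_0\le b\le n^2$, where $b_0$ is a sufficiently large absolute constant. Set
$$Z=\lfloor b^{1/20}\rfloor,\quad \Gamma=600MZ,\quad \gamma=1/\Gamma,\quad d=2\Gamma^3,\quad m=\lfloor n/d\rfloor,\quad N=dm.$$
The tolerance of a good phase is then $1/(20MZ)=30\gamma$. Since $d\Gamma=O(n^{2/5})$, we have $N\ge d\Gamma$ and $(N+1)^d\le2^N$.

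Put $V=\{1,\dots,N\}$ and $\mathcal B'=\mathcal B\cap V$. Then $|\mathcal B'|\le(1/3+\gamma)N$. Only nodes in $V$ serve in relays. All $n$ nodes listen to the relays and take part in everything else.

**Lemma 5.3 (Sampling partitions).** There are $d$ partitions of $V$ into groups of size $d$ with the following property. For every $X\subseteq V$, all but at most $\gamma N$ of the $N$ groups $G$ satisfy
$$\Big|\frac{|G\cap X|}{d}-\frac{|X|}{N}\Big|\le\gamma.\tag{1}$$

*Proof.* Obtain the partitions from independent uniform permutations, and fix $X$. In one permutation, the membership pattern of $X$ is distributed as $N$ independent Bernoulli variables of mean $|X|/N$, conditioned on having sum $|X|$. That sum is a mode, so the conditioning event has probability at least $1/(N+1)$.

Without conditioning, the groups violate (1) independently, each with probability at most $2e^{-2\gamma^2d}=2e^{-4\Gamma}$ by Hoeffding's inequality. More than $\gamma N$ violations have probability at most $2^N(2e^{-4\Gamma})^{\gamma N}\le4^Ne^{-4N}$. Conditioning costs a factor $(N+1)^d\le2^N$, and there are $2^N$ sets $X$. The total is at most $(16/e^4)^N<1$. ∎

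Each partition is used during one period of time, called a *term*. Assign a *sender* to each group so that every node of $V$ is the sender of exactly one group. Put
$$t_1=(1/3-5\gamma)d,\qquad t_2=(1/3+2\gamma)d.$$
Then
$$d-2t_1>t_2,\qquad d-t_1-t_2>t_2,\qquad d-2t_2\ge0.3d.\tag{2}$$
A group is *sound* if it has at most $t_2$ Byzantine members. By Lemma 5.3, at most $\gamma N$ groups are unsound. A sound group can still be more than one third Byzantine.

Each member holds a signal or the symbol $\bot$. There are two operations.

- **Test.** Members broadcast what they hold. A member holding a signal lists the members from which it received anything else. If this set has more than $t_1$ elements, the member fails the test and now holds $\bot$. The set from its first failure in the term is its *report*.
- **Repair.** Members broadcast what they hold. Each member then holds a signal received from more than $t_2$ members, or $\bot$ if there is none.

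In each phase, every group of the current term performs one *relay*. The sender broadcasts its signal. Each member adopts what it receives, unless it ended the previous relay of this term with $\bot$, in which case it keeps $\bot$. The group then performs a test, a repair, a second test, and a second repair.

Every node, whether a member or not, outputs a signal received from more than $t_2$ members during the second test, or $\bot$ if there is none. Ties are broken arbitrarily. A node belongs to at most one group of the term and sends for at most one, so all relays together take $O(1)$ epochs.

A group is *intact* if its sender is correct and all correct nodes output the sender's signal in every relay of the term.

**Lemma 5.4 (Relay).** Let $G$ be a sound group.

(a) The correct nodes' outputs differ in at most one relay of the term.

(b) If the sender is correct and $G$ is not intact, then at least $0.3d$ correct members have a report $E\subseteq\mathcal B\cap G$ with $|(\mathcal B\cap G)\setminus E|\le7\gamma d$.

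*Proof.* Two correct members that pass the first test hold the same signal. Their supporting sets intersect in at least $d-2t_1>t_2$ members, one of which is correct. For the rest of the relay, correct members hold only this signal or $\bot$, since any other signal has at most $t_2$ supporters.

If a correct member passes the second test, at least $d-t_1-t_2>t_2$ correct members sent its signal. All correct nodes output that signal. Otherwise all correct members hold $\bot$ after the second test. They then hold $\bot$ for the rest of the term, and all later outputs are $\bot$. This proves (a).

For (b), observe that $G$ is intact if every repair leaves all correct members with the sender's signal. Consider the first repair that does not. Every test before it began with all correct members holding the same signal. Every report made by a correct member so far therefore consists of more than $t_1$ Byzantine members. It omits at most $t_2-t_1=7\gamma d$ others.

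At most $t_2$ correct members passed the immediately preceding test, since otherwise the repair would have succeeded. Thus at least $d-2t_2\ge0.3d$ correct members have made such a report. ∎

### 5.4 The schedule

Let $J=d\Gamma/10$, and let $w$ be the least integer with $Z^w\ge2^{1+\lceil b/J\rceil}$. For $b\ge b_0$, the size condition of Section 5.2 holds.

> **Algorithm 2. SpikeZoom on $b$-bit integers.**
>
> 1. **Relay stage.** For each of the $d$ terms, perform $2\Gamma$ steps of Theorem 4.5, with single-reader calls. The profile $p(v)$ is the fraction of the term's $m$ groups whose output covers $v$. The symbol $\bot$ covers nothing. Relay state persists across all calls of a term.
> 2. **Reports.** Every node of $V$ broadcasts its $d$ reports, using the empty set where it has none. A set $F\subseteq V$ *fits* a report $E$ about group $G$ if $|E\,\triangle\,(F\cap G)|\le7\gamma d$. It is *plausible* at a node if it fits at least $0.09dN$ of the $dN$ reports received there.
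> 3. **Hypotheses.** Each node takes a maximal family of plausible sets whose pairwise symmetric differences exceed $15\gamma N$. It replaces its reader by one reader for each $F$ in the family. That reader's profile is
> $$p(v)=\tfrac1N\,\big|\{k\in V\setminus F:\text{the signal received from }k\text{ covers }v\}\big|.$$
> 4. **Direct stage.** Perform $J+3\Lambda$ further steps. Signals are broadcast directly, and calls use selection.

Both stages are always executed. The nodes never have to decide whether the relay stage worked.

## 6. Convergence and agreement-layer self-stabilization

### 6.1 Contraction or exposure

A step *succeeds* if all five of its calls have spread at most $Z^{-w}$.

**Lemma 6.1 (Contraction or exposure).** In Algorithm 2, every correct node has at most $\Lambda=11$ hypotheses. Moreover, at least one of the following holds.

(a) At least $J$ steps of the relay stage succeed.

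(b) Every correct node has a hypothesis $F$ with $|F\,\triangle\,\mathcal B'|\le15\gamma N$.

*Proof.* Suppose that $|F\triangle F'|>15\gamma N$. A group satisfying (1) for $X=F\triangle F'$ contains more than $14\gamma d$ elements of $X$. No report about that group fits both sets. Hence at most a $\gamma$ fraction of the reports fit both. By inclusion and exclusion, twelve hypotheses would together fit a fraction of at least $12\cdot0.09-66\gamma>1$ of the reports. This proves the first claim.

Call a term *healthy* if it has at most $10\gamma m$ unsound groups and at least $m/10$ intact groups. In such a term, the intact groups give the first condition of a good phase. By Lemma 5.4(a), fewer than $\Gamma$ phases of the term have more than $\gamma m$ sound groups with differing outputs. In every other phase, the profiles differ by at most $11\gamma$, so the phase is good. By Lemma 5.1, at least $\Gamma$ of the term's $2\Gamma$ steps succeed. If at least $d/10$ terms are healthy, then (a) holds.

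Suppose instead that fewer than $d/10$ terms are healthy. Fewer than $d/10$ terms have more than $10\gamma m$ unsound groups. In each remaining term, less than a tenth of the groups are intact. Thus fewer than $0.3N$ groups are intact in total.

At least $(2/3-2\gamma)N\ge0.6N$ groups are sound and have a correct sender. Lemma 5.4(b) therefore applies to at least $0.3N$ groups. Their correct members supply at least $0.09dN$ reports that fit $\mathcal B'$. Hence $\mathcal B'$ is plausible at every correct node, and maximality of the family gives (b). ∎

### 6.2 The optimal number of epochs

**Theorem 6.2 (One-spike agreement).** Let $f\ge1$, $n\ge3f+1$, $b\ge2$, and $\omega<L/2$. There is a deterministic protocol that achieves agreement to $b$ bits in
$$O\Big(\min\Big\{f,\ \frac{b}{\log(bn/f)}\Big\}+\frac bn+\sqrt b\Big)$$
epochs, in each of which every correct node broadcasts one bit. The implied constant is absolute. Local computation is unrestricted.

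*Proof.* Replace $b$ by the least larger perfect square. This changes the bound by a constant factor, and it now suffices to reach range $2^{1-b}$.

*Real inputs.* Node $i$ converts its input $u_i$ to $x_i=\min\{\lfloor2^bu_i\rfloor,2^b-1\}$. Suppose that the nodes obtain integers $z_i$ that lie in the interval of the correct $x_j$ and differ by at most one. Node $i$ outputs the point of $[z_i2^{-b},(z_i+1)2^{-b}]$ nearest to $u_i$. These outputs have range at most $2^{1-b}$.

If $z_i=x_i$, the output is $u_i$. If $z_i>x_i$, it is $z_i2^{-b}$, which lies between $u_i$ and the largest correct input. If $z_i<x_i$, it is $(z_i+1)2^{-b}$, which lies between the smallest correct input and $u_i$.

It remains to compute the $z_i$. Lemma 3.2(b) handles $b<b_0$, so assume that $b\ge b_0$.

*The bound $O(f+\Delta)$.* The phase-king protocol [19] solves exact binary agreement for $n>3f$ in $O(f)$ rounds of constant-length broadcasts. It is a call of spread zero, so one step suffices.

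We now prove the bound $O(b/\log(bn/f)+\Delta)$. If $b>n^2$, then $f<\sqrt b$ and the preceding protocol already meets it. Two cases remain.

*Case $n/f\ge b$.* Use Algorithm 1 with direct broadcasts and a single reader. Let $p(v)$ be the fraction of all $n$ signals that cover $v$. Profiles differ by at most $f/n$, and they exceed $2/3$ at integers covered by all correct signals. Every phase is good for $Z=\lfloor n/(20Mf)\rfloor$. With $w=\lceil(b+1)/\log Z\rceil$, one step gives range at most one. Since $n/f\ge b\ge b_0$, we have $\log Z=\Omega(\log(bn/f))$, as required.

*Case $n/f<b\le n^2$.* Run Algorithm 2. We claim that at least $J$ steps succeed. By Lemma 6.1, we may assume that every correct node has a hypothesis within $15\gamma N$ of $\mathcal B'$. Choose the corresponding readers.

In every phase of the direct stage, each chosen profile is within $15\gamma$ of
$$p^*(v)=\tfrac1N\,\big|\{k\in V\setminus\mathcal B:\text{the signal of }k\text{ covers }v\}\big|.$$
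This function does not depend on the receiver. The chosen profiles therefore differ by at most $30\gamma$. They are at least $2/3-16\gamma>1/10$ at integers covered by all correct signals. Every phase is good, and Lemma 5.2 shows that fewer than $3\Lambda$ steps of this stage fail. This proves the claim.

By Theorem 4.5, no step enlarges the correct interval. A successful step reduces its length $R$ to at most $\lceil R/2^{\lceil b/J\rceil}\rceil$. After $J$ successes, the range is at most one.

There are $O(J)$ steps, each taking $O(w+\Delta)$ epochs. The reports take $d^2$ epochs. Here $J=O(b^{1/5})$, $d^2=O(b^{3/10})$, $\Delta\le2\sqrt b$, and $w=O(1+b/(J\log Z))$. The total is
$$O\big(b/\log b+b^{7/10}\big)=O(b/\log b).$$
Finally, $\log(bn/f)<2\log b$ in this case. ∎

**Corollary 6.3 (Tight epoch complexity).** Fix $c>0$ and $\omega/L\in(0,1/2)$. For $cn\le f<n/3$ and every $b\ge2$, the optimal number of epochs for deterministic one-spike agreement to $b$ bits is
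$$\Theta\Big(\min\Big\{n,\frac{b}{\log b}\Big\}+\frac bn\Big).$$
If $b\le n^2$, this is within a constant factor of the optimum with exact messages of unlimited length.

*Proof.* Here $D=\Theta(\min\{n,b/\log b\})$. The term $\sqrt b$ in Theorem 6.2 is absorbed because $\sqrt b=O(b/\log b)$ and $\sqrt b\le(n+b/n)/2$. Theorem 3.3 gives the matching lower bound. If $b\le n^2$, then $b/n\le\sqrt b=O(D)$, so Theorem 3.3(a) alone matches the upper bound. ∎

### 6.3 Recovery without drift

As in [1], let transient faults corrupt the agreement layer, and let every epoch from $r_0$ on be clean. We require the lower layer to supply a common epoch counter in clean epochs.

**Corollary 6.4 (Recovery).** Under these assumptions and those of Theorem 6.2, let $r$ be the running time of its protocol. The nodes can maintain their replicas so that the correct range is at most $2^{-b}$ from epoch $r_0+2r$ on. From epoch $r_0+r$ on, the correct interval never expands. After a normal start, the correct replicas never leave the interval of the correct inputs.

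*Proof.* Whenever the counter is a multiple of $r$, clip the replica to $[0,1]$, erase all other variables, and start the protocol with the replica as input. Overwrite the replica only when the run ends. A complete clean run starts before epoch $r_0+r$. Apply Theorem 6.2 to that run and to each later one. ∎

## 7. Implementation implications and limitations

### 7.1 Communication and local cost

The protocol needs only two distinguishable spike positions. When $b$ and $n$ both grow, each tile emits $o(b)$ spikes in total. The epoch bound has no factor $1/(n-3f)$, so operation at the fault threshold carries no asymptotic penalty.

The local cost is high. The codes and partitions are obtained by existence arguments, and the lists are defined by exhaustive search. The constants, including $b_0$, are very large. The construction identifies the limit of the interface and is not proposed as a circuit for present hardware.

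### 7.2 Limitations

For $f=o(n)$, the additive term $\sqrt b$ can exceed both lower bounds, and we do not claim that it is necessary. The tight bound treats $\omega/L$ as a constant. The analysis also requires a fixed Byzantine set, complete visibility, bounded timing error, and a common epoch counter. Recovery restores consistency but cannot restore inputs erased by a transient fault.

## 8. Conclusion

With $n\ge3f+1$ and timing error below half the window, one spike per epoch forces neither a precision floor nor drift. When $f=\Theta(n)$ and $b\le n^2$, it also costs only a constant factor in rounds compared with unlimited digital messages. For larger $b$ and fixed positive noise, the time is set by the $\Theta(n)$ bits that the whole population emits per epoch. It remains open to remove the term $\sqrt b$ for small $f$ and to obtain the same bounds with efficient local computation.
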